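# Approximation Thresholds for Deterministic Leximax Cohort Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee chosen to represent a population is eventually a fixed set of people, and we would like that set to be fair. Henzinger, Peale, Reingold and Shen introduced ε-tradeoff leximax as an approximate fairness guarantee, and gave a polynomial-time algorithm for leximax *lotteries* over cohorts. We study how far their result extends to a single cohort of size $k$, when each of $m$ groups receives the average of its values in $[0,1]$ for the members.

Finding an ε-tradeoff leximax cohort is NP-hard for every fixed $\epsilon<1/3$. This holds even for cohorts so large that a lottery can be rounded with error $o(1)$ for every group. For every fixed $\epsilon>1/3$, we give a quasi-polynomial-time algorithm. Large cohorts have a second threshold at $1/2$. For fixed $\epsilon>1/2$, polynomial time suffices once $k$ exceeds a constant multiple of $\log m$. Assuming that 3SAT has no $O(2^{n^{1-\gamma}})$-time algorithm for any $\gamma>0$, the constant $1/2$ cannot be lowered and the condition on $k$ cannot be dropped.

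## 1 Introduction

When a small cohort has to speak for many groups, no choice will be best for all of them. The *leximax* (or leximin) objective resolves this conflict in favor of the worst-off group, then the second-worst-off group, and so on.

Henzinger, Peale, Reingold and Shen [14] proposed a relaxation that keeps the meaning of this objective. A solution is *ε-tradeoff leximax* if raising any entry of its sorted utility vector by more than ε requires lowering an earlier entry. For linear utilities, they compute an exactly leximax lottery over cohorts in polynomial time. That guarantee concerns expected utilities. We ask what can be guaranteed for the cohort that is actually selected.

### 1.1 From Lotteries to Cohorts

We measure a group's utility by its average value for the members, so that utilities lie in $[0,1]$. The hardness result in [14, Section 4.4] rules out errors below $0.5$ in *total* value, which is $\epsilon<1/(2k)$ on our scale. It leaves open every constant ε.

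One might expect large cohorts to be easy. When $k\gg\log m$, a lottery can be rounded so that every utility changes by $o(1)$, and so the maximin value can be approximated within any constant. However, the tradeoff guarantee does not survive small changes. A tiny loss for a badly-off group can admit a new competitor that does much better at a later rank (Example 2).

### 1.2 Two Thresholds

The difficulty of avoiding such competitors depends on ε as follows.

| Fixed error | Large cohorts ($k\ge c(\epsilon)\log^2(2m)$) | Unrestricted $k$ |
|---|---|---|
| $\epsilon<1/3$ | NP-hard | NP-hard |
| $1/3<\epsilon<1/2$ | quasi-polynomial, not polynomial† | quasi-polynomial, not polynomial† |
| $1/2<\epsilon<1$ | polynomial | quasi-polynomial, not polynomial† |

The lower bounds marked † assume *Almost-ETH* [16]: for no $\gamma>0$ can 3SAT on $n$ variables be solved in time $O(2^{n^{1-\gamma}})$.

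The thresholds reflect how many intervals of length ε fit in $[0,1]$. Our reductions spend one interval converting avoidable rounding error into a tiny bonus for all better-off groups. With a second interval, this bonus forces an algorithm to find a dense subgraph. With a third, the bonus makes every choice for the better-off groups beatable, so the algorithm must remove the rounding error entirely.

### 1.3 Our Contributions

1. We prove NP-hardness for every fixed $\epsilon<1/3$, even when $k\ge m^{\Omega(1)}$ (Theorem 9).
2. We give a quasi-polynomial algorithm for every fixed $\epsilon>1/3$ (Theorem 6). Thus NP-hardness cannot extend above $1/3$ unless NP has quasi-polynomial algorithms.
3. We give a polynomial algorithm for fixed $\epsilon>1/2$ and $k\ge c(\epsilon)\log(2m)$ (Theorem 4).
4. Under Almost-ETH, we rule out polynomial time for large cohorts when $\epsilon<1/2$ (Theorem 11), and for small cohorts when $\epsilon<1$ (Proposition 12).

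### 1.4 Related Work

The closest earlier result is the hardness lemma of [14] discussed above. Their tradeoff notion strengthens a definition of Diana et al. [6]. Hartman et al. [12] extend it to multiplicative error and reduce it to a sequence of single-objective problems. Their solver must satisfy the constraints of earlier rounds exactly, which rounding does not do. A later paper [11] obtains approximately leximin lotteries from a utilitarian oracle.

Abernethy, Schapire and Syed [1, Lemma 1] show that sufficiently accurate minimizers of an exponential loss satisfy the tradeoff condition. Our potential in Section 3.3 modifies that loss so that it is nearly linear on low utilities. Its analysis uses the self-concordance property of the logistic loss studied by Bach [3].

Our rounding lemma applies pipage rounding [2, 17] with concave pessimistic estimators [13]. Enumerating small samples is a standard route to quasi-polynomial algorithms [15, 5].

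Cycles caused by ignoring small losses go back to Tversky [18], and [14, Section 3.1] gives one with four solutions. Lemma 8 builds a polynomial-size version in which every mixture of the solutions is also beaten. Proposition 12 follows the style of parameterized hardness proofs for set cover [4].

## 2 The Tradeoff Leximax Objective

An instance consists of $n$ candidates, $m$ groups, rational values $v_{ij}\in[0,1]$, and a size $k\le n$. We write $N$ for its length, and set
$$P=\Big\{x\in[0,1]^n:\sum_i x_i=k\Big\},\qquad u_j(x)=\frac1k\sum_i x_iv_{ij}.$$
A *cohort* is a 0/1 point of $P$. General points of $P$ describe lotteries by their marginal probabilities. For a vector $a$, let $a_{[i]}$ be its $i$th smallest entry and $a^{(r)}$ its $r$th largest. The vector $a+\delta$ has δ added to every entry.

**Definition 1** ([14]). A vector $b$ *ε-beats* $a$ if, for some rank $i$,
$$b_{[i]}>a_{[i]}+\epsilon\qquad\text{and}\qquad b_{[j]}\ge a_{[j]}\ \text{ for all }j<i.$$
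We apply this term to points of $P$ through their utility vectors. A cohort is *ε-tradeoff leximax* if no cohort ε-beats it. The problem of finding one is $\mathrm{Cohort}(\epsilon)$.

An exactly leximax cohort is always a solution. A solution for ε is also a solution for every larger error, so we may take ε to be rational and in $(0,1)$ throughout.

We use two simple observations. First, increasing entries of $b$ preserves the fact that it beats $a$. Second,
$$b_{[j]}<a_{[j]}\quad\Longrightarrow\quad \#\{l:b_l\le t\}>\#\{l:a_l\le t\}\ \text{ for }t=b_{[j]}.\tag{1}$$

**Example 2** (Rounding can lose the guarantee). Let $k=3q+1$ and let $\eta>0$ be small. Take three groups and $k$ candidates of each of the types
$$(3\eta,\,0,\,3\eta),\qquad (0,\,\tfrac32\eta,\,3\eta),\qquad (\eta+\tfrac{\eta}{2k},\,\eta-\tfrac{\eta}{k},\,1).$$
Every lottery has $u_1+2u_2\le3\eta$, strictly if it uses the third type. A leximax lottery therefore gives $k/3$ seats to the first type and the rest to the second.

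Rounding $k/3$ down gives utilities $(\eta-\frac{\eta}{k},\eta+\frac{\eta}{2k},3\eta)$. The cohort consisting of the third type ε-beats this for every $\epsilon<1-3\eta$.

## 3 Solutions via Rounding

### 3.1 Rounding Without First-Order Loss

Both algorithms use the fact that rounding can preserve one linear function while changing every utility only slightly.

**Lemma 3.** For each $\gamma\in(0,1)$ there is a constant $c_0$ such that the following holds when $k\ge c_0\ln(2m)$. Given $x\in P$, $\lambda\in[1,\sqrt k]$, $a\in[-\lambda,\lambda]^m$ and $b\in[0,1]^m$, we can find in deterministic polynomial time a cohort $C$ whose errors $d_j=u_j(C)-u_j(x)$ satisfy $|d_j|\le\gamma$ and
$$\sum_j a_jd_j+\sum_j b_j\big(e^{\lambda d_j}+e^{-\lambda d_j}-2\big)\le\frac{4\lambda^2}{k}\sum_jb_j+\frac\gamma8.\tag{2}$$

*Proof.* For $|\tau|\le k$ and $z\in P$, let
$$E_j^\tau(z)=e^{-\tau u_j(x)}\prod_i\big(1+z_i(e^{\tau v_{ij}/k}-1)\big).$$
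At a cohort this equals $e^{\tau d_j}$. Using $1+y\le e^y$, and $e^y-1\le y+y^2$ for $|y|\le1$, we get $E_j^\tau(x)\le e^{\tau^2/k}$.

The numbers $e^{\tau v_{ij}/k}-1$ all have the same sign. Hence $E_j^\tau$ is concave along any line that increases one coordinate and decreases another at the same rate.

Put $\mu=\gamma k/2$ and $W=6m\sqrt k$, and define
$$F(z)=\sum_ja_j\big(u_j(z)-u_j(x)\big)+\sum_jb_j\big(E_j^\lambda(z)+E_j^{-\lambda}(z)-2\big)+We^{-\mu\gamma}\sum_j\big(E_j^\mu(z)+E_j^{-\mu}(z)\big).$$
Then
$$F(x)\le\frac{4\lambda^2}{k}\sum_jb_j+2mWe^{-\gamma^2k/4},$$
and the last term is at most $\gamma/16$ if $c_0$ is large.

Start at $x$. While there are fractional coordinates, choose two and move to the endpoint of their line in $P$ that has smaller $F$. By concavity this does not increase $F$, and it makes another coordinate integral. Evaluating $F$ to within $\gamma/(32n)$ adds at most $\gamma/16$ over all steps.

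We reach a cohort $C$ with $F(C)$ at most the right side of (2). This proves (2) and gives $F(C)\le5m$. If some $|d_j|$ exceeded γ, we would have $F(C)>W-\lambda m\ge5m$. ∎

### 3.2 Errors Above One Half

**Theorem 4.** For every fixed $\epsilon>1/2$ there is a constant $c$ such that $\mathrm{Cohort}(\epsilon)$ can be solved in deterministic polynomial time when $k\ge c\ln(2m)$.

*Proof.* Let $\gamma=\epsilon-1/2$. Use linear programming to find $x\in P$ minimizing
$$\Phi(x)=\sum_j\max\{\epsilon-u_j(x),0\}.$$
Let $A=\{j:u_j(x)\le1/2\}$. Apply Lemma 3 with $\lambda=1$, $b=0$, and $a$ equal to $-1$ on $A$ and $0$ elsewhere. The resulting cohort satisfies
$$\sum_{j\in A}\big(\epsilon-u_j(C)\big)\le\Phi(x)+\gamma/8,$$
and every term on the left is nonnegative.

Suppose that some $y\in P$ ε-beats $C$ at rank $i$. Then $u(C)_{[i]}<1-\epsilon=1/2-\gamma$, so the $i$ worst-off groups of $C$ belong to $A$. Also $u(y)_{[j]}>\epsilon$ for $j\ge i$. Hence
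$$\Phi(y)\le\sum_{j<i}\big(\epsilon-u(C)_{[j]}\big)\le\Phi(x)+\frac\gamma8-\big(\epsilon-u(C)_{[i]}\big)<\Phi(x)+\frac\gamma8-2\gamma.$$
This contradicts the choice of $x$. ∎

### 3.3 Errors Above One Third

For $\epsilon>1/3$, an improvement that starts below $1/3$ ends above $1/3$, and one that starts above $1/3$ crosses $2/3$. We exclude the first kind by nearly minimizing a potential. Among the near-minimizers, we exclude the second kind by maximizing the number of groups above $2/3$.

Let $g(t)=\ln(1+e^{-t})$ and $h(t)=g''(t)=e^t/(1+e^t)^2$. We have
$$-1\le g'\le0,\qquad -t\le g(t)\le e^{-t},\qquad h\le g,\qquad h(t)\le e^{-|t|},\qquad |h'|\le h.$$
The last inequality implies $e^{-|d|}h(t)\le h(t+d)\le e^{|d|}h(t)$. For a parameter $\lambda\ge1$, define
$$t_j(x)=\lambda\big(u_j(x)-\tfrac13\big),\qquad\Psi(x)=\sum_jg(t_j(x)),\qquad H(x)=\sum_jh(t_j(x)).$$
Write $\Psi^*=\min_P\Psi$. The curvature $H$ controls both the loss from rounding and the gain from an improvement. We first show that it has the same order at all near-minimizers.

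**Lemma 5.** If $x,x'\in P$ both have potential at most $\Psi^*+s$, then $H(x)\le9H(x')+16s$.

*Proof.* Let
$$D(t',t)=g(t')-g(t)-g'(t)(t'-t)=\int_t^{t'}h(r)(t'-r)\,dr.$$
If $|t-t'|\le1$, then $h(t)$ and $h(t')$ are within a factor of $3$. Otherwise, integrating over a unit interval at either end gives
$$D(t',t)\ge h(t')\int_0^1re^{-r}dr\ge\frac{h(t')}4,\qquad D(t',t)\ge h(t)\int_0^1(1-r)e^{-r}dr\ge\frac{h(t)}4.$$
In both cases, each of $h(t)$ and $h(t')$ is at most three times the other plus $4D(t',t)$.

Let $x^*$ minimize Ψ. First-order optimality gives $\sum_jD(t_j(x),t_j(x^*))\le\Psi(x)-\Psi^*\le s$, and likewise for $x'$. Therefore $H(x)\le3H(x^*)+4s$ and $H(x^*)\le3H(x')+4s$. ∎

**Theorem 6.** For every fixed $\epsilon>1/3$, $\mathrm{Cohort}(\epsilon)$ can be solved deterministically in time $n^{O(\log^2(2m))}\mathrm{poly}(N)$. When $k\ge c\ln^2(2m)$ for a suitable $c=c(\epsilon)$, the time is $n^{O(\log(2m))}\mathrm{poly}(N)$.

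*Proof.* Set
$$\gamma=\frac{\epsilon-1/3}4,\qquad\lambda=\Big\lceil\frac{21+\ln(m/\gamma)}\gamma\Big\rceil,\qquad\nu=me^{-\lambda\gamma}\le\frac\gamma2.$$
If $k<\max\{c_0\ln(2m),\,16000\lambda^2/\gamma\}$, enumerate all cohorts and return a leximax one. Otherwise proceed in three steps. Each convex program below only has to be solved to a constant additive error, which takes polynomial time [10].

*Step 1: choose a region.* Find $x^\circ\in P$ with $\Psi(x^\circ)\le\Psi^*+1$, and an integer $B\ge1$ with $100(B-2)\le H(x^\circ)\le100B$. Let
$$R=\{z\in P:\Psi(z)\le\Psi(x^\circ)+B\}.$$
By Lemma 5, every $z\in P$ with $\Psi(z)\le\Psi^*+3B$ satisfies $(52B-200)/9\le H(z)\le948B$. In particular,
$$3B-20\le H(z)\le1000B.\tag{3}$$

*Step 2: maximize a count.* Enumerate all multisets $M$ of $\lceil\ln(4m)/(2\gamma^2)\rceil$ candidates. Let $A_M$ be the set of groups whose average value on $M$ is at least $2/3+\gamma$, and let
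$$P_M=\{z\in P:u_j(z)\ge2/3\text{ for all }j\in A_M\}.$$
For each $M$, either find a point of $P_M$ with potential at most $\Psi(x^\circ)+B+\gamma/8$, or determine that $P_M\cap R$ is empty. Among the points found, let $x$ be one whose set $A_M$ is largest.

For any $z\in R$, sample $M$ by independent draws with probabilities $z_i/k$. By Hoeffding's inequality, with positive probability all sample averages are within γ of $u(z)$. For such an $M$ we have $z\in P_M$, and $A_M$ contains every $j$ with $u_j(z)\ge2/3+2\gamma$. Since $x^\circ\in R$, the point $x$ exists. Moreover,
$$\#\{j:u_j(x)\ge\tfrac23\}\ \ge\ \#\{j:u_j(z)\ge\tfrac23+2\gamma\}\qquad\text{for all }z\in R.\tag{4}$$

*Step 3: round.* Apply Lemma 3 to $x$ with $a_j=\lambda g'(t_j(x))$ and $b_j=h(t_j(x))$, and return the resulting cohort $C$. The integral formula for $D$ gives
$$D(t+d,t)\le h(t)\big(e^{|d|}-1-|d|\big)\le h(t)\big(e^d+e^{-d}-2\big).$$
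By (2) and (3), it follows that
$$\Psi(C)\le\Psi(x)+\frac{4\lambda^2}kH(x)+\frac\gamma8\le\Psi(x^\circ)+\Big(1+\frac\gamma2\Big)B\le\Psi^*+3B.\tag{5}$$

*Correctness.* Suppose that $y\in P$ ε-beats $C$ at rank $i$, and put $\omega=u(C)_{[i]}$. The entries of $u(y)$ from rank $i$ onward exceed $\epsilon\ge1/3+\gamma$. Thus
$$\Psi(y)\le\sum_{j<i}g\big(t(C)_{[j]}\big)+\nu.\tag{6}$$

First suppose that $\omega\le1/3-\gamma$. Rank $i$ contributes at least $\lambda\gamma\ge21$ to $\Psi(C)$. Ranks up to $i$ contribute at most ν to $H(C)$. Since $g\ge h$, the later ranks contribute at least $H(C)-\nu$ to $\Psi(C)$. By (3) and (6),
$$\Psi(C)-\Psi(y)\ge21+H(C)-2\nu>3B,$$
contradicting (5).

Now suppose that $\omega>1/3-\gamma$. By (5) and (6), $\Psi(y)\le\Psi(x^\circ)+(1+\gamma)B$. Convexity then puts $z=(1-\gamma)y+\gamma x^\circ$ in $R$. At least $m-i+1$ groups have
$$u_j(z)>\omega+\epsilon-\gamma>2/3+2\gamma.$$
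By (4) and Lemma 3, at least $m-i+1$ groups have $u_j(C)\ge2/3-\gamma$. Hence $\omega\ge2/3-\gamma$, which contradicts $\omega<1-\epsilon=2/3-4\gamma$. ∎

For large cohorts, both proofs give more than Definition 1 requires: the output is not ε-beaten even by a lottery.

## 4 Hardness of Integer Solutions

### 4.1 Turning Rounding Error into a Bonus

We use the NP-complete problem Exact Cover by 3-Sets [9]. Its input is a nonempty set $U$ and a family $\mathcal F$ of three-element subsets, and it asks whether some subfamily partitions $U$.

Fix ε and a constant γ such that $1/\gamma$ is an integer and $\kappa:=1-\epsilon-9\gamma>0$. For a cohort size $k\ge|U|/3$, put
$$T=18(k/\gamma)^3,\qquad\delta=\gamma/T,\qquad\Sigma=\{0,k/T,2k/T,\dots,1\}.$$
Each candidate carries a label $(S,\sigma,w)$, where $S\in\mathcal F\cup\{\emptyset\}$, $\sigma\in\Sigma$ and $w\in[0,1]^d$. Each reduction will specify its own pool of labeled candidates.

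For a cohort $C$, let $s(C)$ and $w(C)$ be the averages of σ and $w$ over its members. Then $s(C)$ is a multiple of $1/T$. For $c\in U$, define the residual
$$\rho_c(C)=\frac{\#\{\text{members whose set contains }c\}-1}{k}.$$
The vector $\rho(C)$ is zero exactly when the members' nonempty sets form an exact cover. Otherwise some $|\rho_c(C)|$ is at least $1/k$.

Let $\theta=\epsilon+6\gamma$ and $b(s)=\gamma+(\epsilon+2\gamma)(1-s)$, so that $3\gamma\le\theta-b(s)\le1$. We create three kinds of groups.

- **Ladder groups.** For each $c\in U$, each sign, and each $(i,j)\in\{1,\dots,T\}^2$, one group has utility
$$b(s)+(\theta-b(s))\frac{\max\{i,j\}}T\pm\gamma\rho_c\ \in[0,\theta+\gamma].$$
- **Buffer groups.** For each $j=1,\dots,E$, where $E=8|U|T^3$, one group has utility
$$\theta-3\gamma+\gamma s+4\gamma j/E\ \in(\theta-3\gamma,\theta+2\gamma].$$
- **Main groups.** For each $j=1,\dots,d$, one group has utility
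$$\theta+2\gamma+\gamma s+\kappa w_j\ \in[\theta+2\gamma,1].$$

These formulas are affine in $(\rho,s,w)$. To obtain the values $v_{ij}\in[0,1]$, evaluate them at each candidate's label, with $s=\sigma$ and $\rho_c=\mathbf 1[c\in S]-1/k$.

Increasing $s$ helps the main groups and lowers the ladder. The next lemma shows that removing a nonzero residual pays for a small increase in $s$ at every rank.

**Lemma 7.** Let $\kappa\alpha\ge\epsilon$, and let $X,Y$ be cohorts with $\rho(Y)=0$. Then $Y$ ε-beats $X$ in each of the following cases.

1. $s(X)\ge1-\gamma$ and $s(Y)=0$.
2. $\rho(X)\ne0$, $s(Y)=s(X)+1/T$, and $w(Y)+\delta$ α-beats $w(X)$.

*Proof.* In case 1, some ladder group of $X$ has utility at most $b(s(X))+1/T<3\gamma$. Every group of $Y$ has utility above $b(0)=\epsilon+3\gamma$. So $Y$ beats $X$ at rank 1.

In case 2, write $s=s(X)$ and $s'=s+1/T$. The main utilities of $Y$ are at least $\theta+2\gamma+\gamma s+\kappa(w_j(Y)+\delta)$, so they ε-beat the main utilities of $X$. The main groups occupy the last $d$ ranks in both cohorts. By (1), it remains to show that for every $t$, the cohort $Y$ has no more ladder and buffer groups with utility at most $t$ than $X$ does.

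The buffer count never increases from $X$ to $Y$. For $t>\theta+\gamma$, all ladder groups are counted in both cohorts. For $|t-\theta|\le\gamma$, the buffer count of $X$ is
$$\Big\lfloor\frac{E(t-\theta+3\gamma-\gamma s)}{4\gamma}\Big\rfloor.$$
Replacing $s$ by $s'$ lowers it by $E/(4T)=2|U|T^2$, which is the total number of ladder groups. For $t\le b(s')$, no ladder group of $Y$ is counted.

This leaves $b(s')<t<\theta-\gamma$. Put
$$z=\frac{t-b(s)}{\theta-b(s)},\qquad z'=\frac{t-b(s')}{\theta-b(s')}\in(0,1),\qquad\eta_c=\frac{\gamma|\rho_c(X)|}{\theta-b(s)}\le\frac13.$$
Then $z+\eta_c<1$ for all $c$, some $\eta_c$ is at least $\gamma/k$, and
$$0\le z'-z=\frac{(1-z')(\epsilon+2\gamma)}{T(\theta-b(s))}\le\frac1{3\gamma T}.$$

Let $f(y)=\max\{y,0\}^2$. For $y\le1$, the number of pairs with $\max\{i,j\}\le Ty$ lies between $T^2f(y)-2T$ and $T^2f(y)$. In particular, the ladder count of $Y$ is at most $2|U|T^2z'^2$.

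The function $f$ is 3-Lipschitz on $(-\infty,4/3]$. By convexity, $f(z'-\eta_c)\ge z'^2-2z'\eta_c$, and therefore
$$f(z'+\eta_c)+f(z'-\eta_c)\ge2z'^2+\eta_c^2.$$
The ladder count of $X$ is thus at least
$$\sum_{c\in U}\sum_{\pm}\big(T^2f(z\pm\eta_c)-2T\big)\ \ge\ 2|U|T^2z'^2+\frac{T^2\gamma^2}{k^2}-2|U|T\Big(\frac1\gamma+2\Big).$$
This is at least $2|U|T^2z'^2$, because $T\gamma^2/k^2=18k/\gamma\ge2|U|(1/\gamma+2)$. ∎

The main groups have a range of almost $1-\epsilon$, so α can be taken arbitrarily close to $\epsilon/(1-\epsilon)$. The conditions $\alpha<1/2$ and $\alpha<1$ will give our two thresholds.

### 4.2 Errors Below One Third

We now choose the labels $w$ so that, given the bonus δ, every mixture of labels is beaten by a single label.

**Lemma 8.** Fix $\alpha\in(0,1/2)$. Given δ with $1/\delta$ a positive integer, we can construct in time $\mathrm{poly}(1/\delta)$ vectors $w^0,\dots,w^J\in[0,1]^d$ such that every convex combination of them is α-beaten by some $w^i+\delta$.

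*Proof.* Fix a rational $\beta\in(\alpha,1/2)$ and put $\eta=1-2\beta$. Decreasing δ only strengthens the claim, so assume $\delta\le\eta$. Set
$$J=\Big\lfloor\frac{1-\beta}\delta\Big\rfloor,\qquad L=\Big\lceil\frac\eta\delta\Big\rceil,\qquad K=(J+2)^2.$$
For $0\le i\le J$, let
$$t_i=1-\beta-i\delta,\qquad n_i=(i+1)K^{\lfloor i/L\rfloor}.$$
Since $J/L\le1/\eta$, the number $n_J$ is polynomial in $1/\delta$. For $i<J$,
$$\sum_{j\le i-L}n_j\le(J+1)^2K^{\lfloor i/L\rfloor-1}<K^{\lfloor i/L\rfloor}\le n_{i+1}-n_i.\tag{7}$$

Use $J+1$ disjoint blocks of $M=\lceil n_J/\delta\rceil$ coordinates. The vector $w^i$ is zero outside block $i$. Its $r$th coordinate in block $i$ is
$$\begin{cases}t_i+\beta,&r\le n_i,\\ \min\{t_i,\;n_J/r\},&n_i<r\le M.\end{cases}$$

Let $\bar w=\sum_ip_iw^i$ be a convex combination. The $r$th coordinate of block $i$ in $\bar w$ is at most $p_in_J/r$. So for any $\tau>0$, at most $n_J/\tau$ coordinates of $\bar w$ are at least τ. It follows that
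$$\bar w^{(r)}\le n_J/r\qquad\text{for all }r.\tag{8}$$

It suffices to find an index $i$ with
$$\bar w^{(n_i)}\le t_i+\delta.\tag{9}$$
Indeed, the $n_i$th largest entry of $w^i+\delta$ then exceeds that of $\bar w$ by at least $\beta>\alpha$. For $n_i<r\le M$, (8) and (9) give $\bar w^{(r)}\le\min\{t_i,n_J/r\}+\delta$. For $r>M$, (8) gives $\bar w^{(r)}\le\delta$. So $w^i+\delta$ α-beats $\bar w$.

If no coordinate of $\bar w$ exceeds $1-\beta$, then (9) holds for $i=0$. Otherwise $p_i(t_i+\beta)>1-\beta$ for some $i$. This forces $t_i>\eta$, hence $i<J$, and also
$$1-p_i<\frac{t_i-\eta}{t_i+\beta}.$$

We count the coordinates of $\bar w$ above $t_i$. Block $i$ has at most $n_i$ of them. For $j\ne i$, an entry of $w^j$ that is at most $t_i+\beta+\eta$ contributes at most
$$(1-p_i)(t_i+\beta+\eta)<t_i.$$
Any larger entry of $w^j$ exceeds $1-\beta$, so it is one of the first $n_j$ in its block. It also requires $t_j>t_i+\eta$, which implies $j\le i-L$.

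By (7), fewer than $n_{i+1}$ coordinates of $\bar w$ exceed $t_i=t_{i+1}+\delta$. Thus (9) holds for the index $i+1$. ∎

**Theorem 9.** For every fixed $\epsilon<1/3$, $\mathrm{Cohort}(\epsilon)$ is NP-hard, even on instances with $m\le k^{O(1)}$. The exponent depends only on ε.

*Proof.* Choose α with $\epsilon/(1-\epsilon)<\alpha<1/2$, and then γ small enough that $\kappa\alpha\ge\epsilon$. Given an exact cover instance with $|U|=3k$ and $\mathcal F\ne\emptyset$, take the vectors of Lemma 8 for $\delta=\gamma/T$. Create one candidate for each label in
$$\mathcal F\times\Sigma\times\{w^0,\dots,w^J\}.$$
The instance has size polynomial in $k$.

Suppose that an exact cover exists. Then for every $i$, and every multiple $s$ of $1/T$ in $[0,1]$, there is a cohort $Y$ with $\rho(Y)=0$, $s(Y)=s$ and $w(Y)=w^i$.

Consider any cohort $X$ with $\rho(X)\ne0$. If $s(X)\ge1-\gamma$, it is beaten by Lemma 7(1). Otherwise Lemma 8 gives an $i$ such that $w^i+\delta$ α-beats $w(X)$, and $X$ is beaten by Lemma 7(2).

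So if an exact cover exists, every ε-tradeoff leximax cohort has $\rho=0$. If none exists, no cohort has $\rho=0$. Any solution to $\mathrm{Cohort}(\epsilon)$ therefore decides the instance. ∎

By Lemma 3, the maximin value of these instances can be approximated within any constant in polynomial time. Their hardness comes from the later ranks.

### 4.3 Errors Below One Half

We use the following known results. The *density* of a graph is the fraction of its vertex pairs that are edges.

**Theorem 10** (Manurangsi [16, Theorem 1 and Section 2.2], using Dinur [7]). Assume Almost-ETH.

1. For every constant $d_0>0$, no polynomial-time algorithm can, given a graph $G$ and an integer $r$, distinguish the case that $G$ has an $r$-clique from the case that all its $r$-vertex subgraphs have density at most $d_0$.
2. There is an $\epsilon_0>0$ such that, for every $\xi>0$, no $2^{O(M^{1-\xi})}$-time algorithm distinguishes satisfiable 3CNF formulas with $M$ clauses from those in which at most $(1-\epsilon_0)M$ clauses can be satisfied.

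**Theorem 11.** For every fixed $\epsilon<1/2$ there is a $d_0>0$ such that the problem in Theorem 10(1) reduces in polynomial time to $\mathrm{Cohort}(\epsilon)$ on instances with $m\le k^{O(1)}$. Under Almost-ETH, these instances cannot be solved in polynomial time.

*Proof.* Choose γ so that $\alpha=1-2\gamma$ satisfies $\kappa\alpha\ge\epsilon$, and put $d_0=\gamma/16$. Let $G$ have vertex set $V$. We may assume $r\ge4/\gamma$, since smaller $r$ can be handled by enumeration.

By NP-completeness, we can construct an instance $(U,\mathcal F)$ with $|U|=3k_0$ that has an exact cover if and only if $G$ has an $r$-clique. Set $Q=(k_0+|V|)/\gamma$ and $k=rQ$. Then $(k_0+1)/k\le\gamma$.

The labels $w$ have one coordinate per vertex. They also have *constant coordinates*, identical for all candidates: $|V|$ copies of each of $0,\delta,2\delta,\dots,\gamma$. Write $\Gamma(v)$ for the set consisting of $v$ and its neighbors. Listing only the vertex coordinates of $w$, the pool contains:

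- $Q$ copies of $(\emptyset,\sigma,\mathbf 1_{\Gamma(v)})$ for each $v\in V$ and $\sigma\in\{0,1\}$;
- one candidate $(S,0,\mathbf 0)$ for each $S\in\mathcal F$;
- one candidate $(\emptyset,\sigma,\mathbf 0)$ for each $\sigma\in\Sigma$.

The instance has size polynomial in $k$. Given an ε-tradeoff leximax cohort $X$, accept if $\rho(X)=0$ or if at least $r$ coordinates of $w(X)$ exceed γ.

*If $G$ has an $r$-clique, we accept.* Form a cohort $Y$ from the $k_0$ sets of an exact cover, one candidate of the third kind, and $k-k_0-1$ copies of clique vertices. For each $\sigma\in\{0,1\}$, there are $k$ such copies available. Hence $s(Y)$ can be any multiple of $1/T$ in $[0,1-k_0/k]$. In every case $\rho(Y)=0$ and $w(Y)^{(r)}\ge1-\gamma$.

Suppose that we reject. Lemma 7(1) gives $s(X)<1-\gamma$, so we can choose $s(Y)=s(X)+1/T$. Since $w(X)^{(r)}\le\gamma$, the $r$th largest entry of $w(Y)+\delta$ exceeds that of $w(X)$ by more than α.

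For each $t\in[\delta,\gamma)$, adding δ moves exactly $|V|$ constant coordinates from at most $t$ to above $t$. There are only $|V|$ vertex coordinates, so $w(Y)+\delta$ has no more entries at most $t$ than $w(X)$ does. By (1), it is no worse at any rank where $w(X)$ is at most γ.

Thus $w(Y)+\delta$ α-beats $w(X)$, and Lemma 7(2) contradicts the choice of $X$.

*If we accept, some $r$-vertex subgraph has density above $d_0$.* If $\rho(X)=0$, there is an exact cover and hence an $r$-clique. Otherwise let $B$ be a set of $r$ vertices whose coordinates in $w(X)$ exceed γ. Let $p_v$ be the fraction of seats held by copies of $v$. Then
$$p_v\le2/r,\qquad\sum_vp_v\le1,\qquad\sum_vp_v|\Gamma(v)\cap B|>\gamma r.$$
So the set $A$ of the $r$ vertices with largest $|\Gamma(v)\cap B|$ satisfies $\sum_{v\in A}|\Gamma(v)\cap B|>\gamma r^2/2$.

The set $A\cup B$ therefore spans more than $\gamma r^2/4-r/2$ edges on at most $2r$ vertices. Its density exceeds $\gamma/8-1/(4r)\ge d_0$. A uniformly random $r$-subset of it has the same expected density. ∎

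### 4.4 Small Cohorts

Finally, Theorem 4 needs a lower bound on $k$. For small cohorts, even the utility of the worst-off group is hard to approximate.

**Proposition 12.** Under Almost-ETH, for every fixed $\epsilon<1$, $\mathrm{Cohort}(\epsilon)$ has no polynomial-time algorithm, even when $k\le\sqrt{\log_2m}$.

*Proof.* Fix $0<\eta<1-\epsilon$ and an integer $t$ with $(1-\epsilon_0/2)^t\le\eta$. Given a formula as in Theorem 10(2), divide its clauses into $q=\lfloor M^{1/(4t)}\rfloor$ blocks of size at most $2M/q$. Put $k=q^t$.

A candidate is a $t$-tuple $I$ of blocks, together with an assignment to their variables that satisfies their clauses. If some tuple has no such assignment, reject the formula.

For a set $W$ of variables, a *pattern* is a tuple $I$ with an assignment to those variables of $W$ that occur in $I$. Create a group for each pair $(W,\mathcal T)$ such that:

- $|W|\le k^2$, and $\mathcal T$ is a set of at most $k$ patterns;
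- every assignment to $W$ extends at most $\eta k$ patterns of $\mathcal T$.

This group values a candidate at $0$ if the candidate's restriction to $W$ lies in $\mathcal T$, and at $1$ otherwise. Duplicate groups if needed so that $m\ge2^{k^2}$. There are $2^{O(M^{3/4})}$ groups, and the construction takes time $2^{O(M^{1-1/(4t)})}$.

If the formula is satisfiable, the $k$ restrictions of a satisfying assignment give every group at least $1-\eta$. Every ε-tradeoff leximax cohort then has minimum utility at least $1-\eta-\epsilon>0$.

In the other case, consider any cohort. Let $W$ contain one variable of disagreement for each pair of members that disagree, and let $\mathcal T$ consist of the members' patterns. Suppose that some assignment to $W$ extends more than $\eta k$ of these patterns. Choosing a member for each gives pairwise consistent members with more than $\eta k$ distinct tuples. These tuples involve more than $(1-\epsilon_0/2)q$ blocks, so the members jointly satisfy more than $(1-\epsilon_0)M$ clauses, a contradiction. Hence $(W,\mathcal T)$ is a group, and its utility is $0$.

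A polynomial-time algorithm would therefore contradict Theorem 10(2). ∎

## 5 Discussion and Future Work

Leximax lotteries can be computed exactly, and for large cohorts they can be rounded with little change to any utility. Even so, under Almost-ETH, no polynomial-time method guarantees the selected cohort a fixed tradeoff error below half the utility range. Quasi-polynomial time lowers this threshold to one third, and no further unless NP has quasi-polynomial algorithms.

Between the two thresholds, our algorithm for large cohorts takes time $N^{O(\log N)}$. By Theorem 11, time $N^{o(\log N)}$ would carry over to the dense subgraph problem of Theorem 10(1), where it would beat the algorithm of Feige and Seltser [8].

We have not settled whether $\epsilon=1/3$ is NP-hard, or whether $\epsilon=1/2$ is polynomial for large cohorts. Our reductions for large cohorts also use finely graded values and many more groups than seats. It would be useful to know whether the same thresholds hold for values in $\{0,1\}$.
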